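# Exact attainment by projections in the max characterization of sums of the largest eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract:** Overton and Womersley showed that a linear function has the same maximum over the symmetric matrices $U$ of order $n$ with $0\le U\le I$ and trace $\kappa$ as over the orthogonal projections of rank $\kappa$. This paper extends their theorem to many linear functions at once. An integer $\tau(U)\ge1$ is computed from the eigenvalues of $U$. For $n\ge3$, any $\tau(U)+1$ linear functions take the same values at some projection of rank $\kappa$ as at $U$. The statement is false for $\tau(U)+2$ functions once $U$ has been moved close enough to a nearest projection, a move which does not change $\tau$. With $\nu=\min\{\kappa,n-\kappa\}$ and $n\ge3$, the joint $\kappa$-numerical range of $m$ matrices is therefore always star-shaped about its mean if and only if $m\le\nu+1$. For $3\le m\le\nu/2+1$ it contains its convex hull contracted by the factor $1-2\sqrt m/\nu$, and the order $\sqrt m/\nu$ is optimal. Weighted sums of eigenvalues and Hermitian matrices are also treated.

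**Key words:** symmetric matrix, sum of eigenvalues, max characterization, dual matrix, joint numerical range, hidden convexity, majorization.

**Short title:** Attainment by projections

## 1 Introduction

Let $\mathcal S_n$ be the space of real symmetric matrices of order $n$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. Fix $\kappa\in\{1,\dots,n-1\}$, and write $f_\kappa(A)$ for the sum of the $\kappa$ largest eigenvalues of $A\in\mathcal S_n$. Put

$$\Phi_{n,\kappa}=\{U\in\mathcal S_n: 0\le U\le I,\ \operatorname{tr}U=\kappa\},\qquad \mathcal P_{n,\kappa}=\{P\in\Phi_{n,\kappa}:P^2=P\}.$$

Then

$$f_\kappa(A)=\max_{P\in\mathcal P_{n,\kappa}}\langle A,P\rangle=\max_{U\in\Phi_{n,\kappa}}\langle A,U\rangle. \tag{1.1}$$

The first formula is due to Fan (1949). The second is the max characterization of Overton and Womersley (1993, Theorem 3.4), who use the maximizers $U$ as *dual matrices* in optimality conditions. The corresponding convex hull identity is in Fillmore and Williams (1971).

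Given $U\in\Phi_{n,\kappa}$ and $A_1,\dots,A_m\in\mathcal S_n$, consider the system

$$\langle A_k,P\rangle=\langle A_k,U\rangle\quad(k=1,\dots,m),\qquad P\in\mathcal P_{n,\kappa}. \tag{1.2}$$

As $\mathcal P_{n,\kappa}$ is connected, the equality of the two maxima in (1.1) says precisely that (1.2) is solvable when $m=1$. Larger values of $m$ arise as soon as side constraints are added to (1.1). This paper asks how large $m$ may be if nothing is assumed about the matrices $A_k$.

Let $u_1\ge\dots\ge u_n$ be the eigenvalues of $U$. Define the *depth* of $U$ by

$$\tau(U)=\min\Big\{pq:\ 1\le p\le\kappa,\ \ 1\le q\le n-\kappa,\ \ \sum_{i=\kappa-p+1}^{\kappa}(1-u_i)>\sum_{j=\kappa+q+1}^{n}u_j\Big\}, \tag{1.3}$$

where $p$ and $q$ are integers and $\min\emptyset=\infty$. The main result, Theorem 3.5, is that for $n\ge3$ the system (1.2) is solvable whenever

$$m\le\tau(U)+1. \tag{1.4}$$

The depth is constant on the half-open segment from $U$ to a nearest projection. Theorem 3.6 shows that on every such segment the bound (1.4) is the exact threshold at all points close enough to the projection. We do not determine the exact threshold at every point of $\Phi_{n,\kappa}$.

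The result has consequences for the joint $\kappa$-numerical range

$$W_\kappa=\{(\langle A_1,P\rangle,\dots,\langle A_m,P\rangle):P\in\mathcal P_{n,\kappa}\}.$$

Let $n\ge3$ and $\nu=\min\{\kappa,n-\kappa\}$, and let $\bar y=(\kappa/n)(\operatorname{tr}A_1,\dots,\operatorname{tr}A_m)$ be the mean over all projections. Then $W_\kappa$ is star-shaped about $\bar y$ for every choice of the $A_k$ if and only if $m\le\nu+1$ (Corollary 3.7). If $2\le m\le\nu/2+1$, then

$$(1-\theta)\operatorname{conv}W_\kappa+\theta\bar y\ \subseteq\ W_\kappa\qquad\text{for}\quad\theta=\frac{2\sqrt{m-2}}{\nu}. \tag{1.5}$$

For $m\ge3$ in this range, the inclusion can fail for every $\theta\le\sqrt m/(16\nu)$ (Theorem 3.8). Section 4 replaces projections by matrices with an arbitrary prescribed spectrum, and the Appendix covers the Hermitian case.

Since $\tau(U)\ge1$, the case $m=2$ of (1.4) holds for all $U$. This is the classical convexity theorem, due to Brickman (1961) for $\kappa=1$; see Poon (1980) and Au-Yeung and Tsing (1983, 1984) for general spectra. Convexity fails for three real symmetric matrices. Earlier work on larger $m$ mostly follows one of three routes.

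The first relaxes the conclusion. Pataki (1998) bounded the ranks of extreme solutions of semidefinite programs. Building on this, Tantipongpipat et al. (2019) solve the equations of (1.2) by an element of $\Phi_{n,\kappa}$ of rank $\kappa+O(\sqrt m)$, which need not be a projection.

The second restricts the data. Gutkin, Jonckheere and Karow (2004) and Chandrasekaran et al. (2025) impose conditions on the maximizers of all linear combinations of the functions. Barvinok and Rudelson (2022), for rank one, require the sum of the squares of an orthonormal basis of the span of the $A_k$ to be small.

The third takes the dimension large. Li and Poon (2008) and Lau et al. (2018) prove star-shapedness of joint ranges in dimensions growing like $m^3$. Star-shapedness about the mean, for the $C$-numerical range of a single complex matrix, is a theorem of Cheung and Tsing (1996).

At the single point $U=I/2$ there is also a Borsuk–Ulam theorem of Baralić et al. (2018), which is compared with (1.4) in Section 3.4.

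The proof deforms the spectrum of $U$ to that of a projection and examines a least squares problem on the way. It draws on three known ideas. Comparing second-order conditions with the number of constraints is familiar from low rank semidefinite programming (Burer and Monteiro (2005)). Moving an ellipse by a path of orthogonal matrices is the device behind the classical convexity theorems cited above. The cycles which replace the ellipse here are those of Bott and Samelson (1958).

## 2 Notation

We use the following conventions.

1. $\|\cdot\|$ is the Frobenius norm, $[K,X]=KX-XK$, and $e_1,\dots,e_n$ are the coordinate vectors.
2. $\mathbf R^n_\downarrow$ is the set of vectors with nonincreasing entries. For $v\in\mathbf R^n_\downarrow$, $\mathcal M(v)$ is the set of matrices in $\mathcal S_n$ with eigenvalues $v$.
3. $P_V$ is the orthogonal projection onto a subspace $V$.
4. $\mathcal A(X)=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)$. The span of $A_1,\dots,A_m$ is $\mathcal L$, and $\Pi$ is the orthogonal projection of $\mathcal S_n$ onto $\mathcal L$. Thus $\mathcal A(X)=\mathcal A(U)$ if and only if $\Pi(X-U)=0$.
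5. For $\beta\in\mathbf R^n$, $\operatorname{Inv}(\beta)=\{(i,j):i<j,\ \beta_i>\beta_j\}$.
6. For $d\in\mathbf R^n$ and $T\subseteq\{1,\dots,n\}$, $d(T)=\sum_{i\in T}d_i$.
7. $\nu=\min\{\kappa,n-\kappa\}$ and $c=\kappa/n$.

Three standard facts are needed.

**(F1)** The maximum over projections in (1.1) is attained by the projection onto a span of $\kappa$ leading eigenvectors. The maximizer is unique if the $\kappa$th and $(\kappa+1)$st eigenvalues differ.

**(F2)** If $\gamma_1\le\dots\le\gamma_n$ and $Y\in\mathcal M(v)$, then $\langle\operatorname{diag}(\gamma),Y\rangle\ge\sum_i\gamma_iv_i$. This follows from Fan's formula by summation by parts.

**(F3)** Let $g$ be a smooth map from a compact manifold without boundary to a sphere of the same positive dimension. The parity of the number of preimages of a regular value is independent of that value and is invariant under smooth homotopy (Milnor (1965), Section 4). It is called the degree of $g$ modulo 2, and it is zero if $g$ is not onto.

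## 3 Sum of the largest eigenvalues

Section 3.1 collects properties of the depth, and Section 3.2 studies the least squares problem. The main theorem is proved in Section 3.3 and its sharpness in Section 3.4. Sections 3.5 and 3.6 give consequences.

### 3.1 The depth of a dual matrix

For $U\in\Phi_{n,\kappa}$ with eigenvalues $u\in\mathbf R^n_\downarrow$, let

$$s=\sum_{i\le\kappa}(1-u_i)=\sum_{j>\kappa}u_j=\kappa-f_\kappa(U).$$

This number is zero exactly when $U$ is a projection, and then $\tau(U)=\infty$. For $1\le p\le\kappa$ and $1\le q\le n-\kappa$ put

$$\mathcal I_p=\{\kappa-p+1,\dots,\kappa\},\qquad\mathcal J_q=\{\kappa+1,\dots,\kappa+q\},$$

$$\Delta_{p,q}(U)=\sum_{i\in\mathcal I_p}(1-u_i)+\sum_{j\in\mathcal J_q}u_j-s. \tag{3.1}$$

Then $\tau(U)$ is the least product $pq$ with $\Delta_{p,q}(U)>0$.

**Lemma 3.1** *Let $U\in\Phi_{n,\kappa}$.*

*(a) If $U$ is not a projection, then $s<\tau(U)\le\nu$.*

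*(b) $\Delta_{p,q}(U)\le\frac12\sqrt{pq}$.*

*(c) If $pq\le\nu-1$, then $\Delta_{p,q}(cI)\le-\frac12(\nu-1-pq)$. Consequently $\tau(cI)=\nu$.*

**Proof:** If $s>0$, then $\Delta_{\kappa,1}=u_{\kappa+1}>0$ and $\Delta_{1,n-\kappa}=1-u_\kappa>0$, so $\tau(U)\le\nu$. The two sums in (3.1) are at most $p(1-u_\kappa)$ and $qu_{\kappa+1}$ respectively, and $(1-u_\kappa)+u_{\kappa+1}\le1$. Hence $\Delta_{p,q}>0$ implies $pq\ge\max\{p,q\}>s$. This proves (a).

Each of the two sums is also at most $s$. Therefore

$$\Delta_{p,q}\le\min\{p(1-u_\kappa),\,qu_{\kappa+1}\}\le\sqrt{pq(1-u_\kappa)u_{\kappa+1}}\le\tfrac12\sqrt{pq}.$$

Finally,

$$\Delta_{p,q}(cI)=\frac{\kappa(n-\kappa)}{n}\Big(\frac p\kappa+\frac q{n-\kappa}-1\Big).$$

The first factor is at least $\nu/2$. Since $p+q\le pq+1$, the second is at most $(pq+1-\nu)/\nu$. This gives the inequality in (c), and (a) then gives $\tau(cI)=\nu$. ∎

### 3.2 Optimality conditions on an isospectral set

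For $U\in\mathcal S_n$ and $v\in\mathbf R^n_\downarrow$ consider

$$\min_{X\in\mathcal M(v)}\ \tfrac12\|\Pi(X-U)\|^2. \tag{3.2}$$

A solution always means a global minimizer, and its *residual* is $B=\Pi(X-U)$.

**Lemma 3.2** *Let $X$ solve (3.2) with residual $B\ne0$. There are an orthogonal matrix $Q$ and a vector $\beta$ such that*

$$X=Q\operatorname{diag}(v)Q^T,\qquad B=Q\operatorname{diag}(\beta)Q^T,\qquad v_i>v_j\ \text{ for all }(i,j)\in\operatorname{Inv}(\beta). \tag{3.3}$$

*For any such $Q$ and $\beta$, the map $\Pi$ sends the space*

$$\mathcal N=\operatorname{span}\{Q(e_ie_j^T+e_je_i^T)Q^T:(i,j)\in\operatorname{Inv}(\beta)\}$$

*injectively into $\mathcal L\cap B^\perp$. In particular $|\operatorname{Inv}(\beta)|\le\dim\mathcal L-1$.*

**Proof:** For skew-symmetric $K$, the curve $e^{\varepsilon K}Xe^{-\varepsilon K}$ lies in $\mathcal M(v)$. The first derivative of the objective along it at $\varepsilon=0$ is $\langle B,[K,X]\rangle=\operatorname{tr}(K[X,B])$. This vanishes for all $K$, and $[X,B]$ is skew-symmetric, so $X$ and $B$ commute. Diagonalizing $B$ on each eigenspace of $X$, with its eigenvalues in nondecreasing order, gives (3.3).

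Change basis so that $Q=I$. Then $[K,X]_{ij}=K_{ij}(v_j-v_i)$. The second derivative of the objective is $\|\Pi[K,X]\|^2+\langle B,[K,[K,X]]\rangle$, and its nonnegativity reads

$$\|\Pi[K,X]\|^2\ \ge\ 2\sum_{i<j}K_{ij}^2(\beta_i-\beta_j)(v_i-v_j). \tag{3.4}$$

By (3.3), each nonzero $Z\in\mathcal N$ equals $[K,X]$ for a nonzero $K$ whose upper triangle is supported on $\operatorname{Inv}(\beta)$. The right side of (3.4) is then positive, so $\Pi Z\ne0$. Also $\langle B,\Pi Z\rangle=\langle B,Z\rangle=0$, because $Z$ has zero diagonal. ∎

The next lemma selects the spectrum $v$ at which Lemma 3.2 will be used.

**Lemma 3.3** *Let $u,w\in\mathbf R^n_\downarrow$ have equal sums, let $d=w-u$, and let $U\in\mathcal M(u)$. Suppose that $\mathcal A(U)\notin\mathcal A(\mathcal M(w))$. Then for some $v$ on the segment from $u$ to $w$, problem (3.2) has a solution with nonzero residual and with the following property. For $\beta$ as in (3.3), there is a set $T$ such that*

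$$d(T)>0,\qquad\beta_i>\beta_j\ \text{ for all }i\in T,\ j\notin T. \tag{3.5}$$

**Proof:** Choose $\gamma>0$ smaller than the optimal value of (3.2) for $v=w$. Minimize

$$\psi(\xi,Q)=\tfrac12\big\|\Pi\big(Q\operatorname{diag}(u+\xi d)Q^T-U\big)\big\|^2-\gamma\xi$$

over $\xi\in[0,1]$ and orthogonal $Q$. The function is nonnegative at $\xi=0$ and at $\xi=1$. If $U=Q\operatorname{diag}(u)Q^T$, then $\psi(\xi,Q)=O(\xi^2)-\gamma\xi$, which is negative for small $\xi>0$. A minimizer therefore has $0<\xi<1$.

For this minimizer put $v=u+\xi d$ and $X=Q\operatorname{diag}(v)Q^T$. Then $X$ solves (3.2). Let $B$ be its residual. Every orthogonal $Q$ representing this $X$ also minimizes $\psi$, so for each such $Q$ the condition $\partial\psi/\partial\xi=0$ gives

$$\langle B,Q\operatorname{diag}(d)Q^T\rangle=\gamma.$$

Hence $B\ne0$, and a representation (3.3) gives $\beta^Td=\gamma$. The entries of $d$ sum to zero, so

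$$0<\beta^Td=\int_{\min_i\beta_i}^{\infty}d(\{i:\beta_i>\alpha\})\,d\alpha .$$

Some set $T=\{i:\beta_i>\alpha\}$ thus satisfies (3.5). ∎

Lemma 3.2 uses only local optimality. Global optimality restricts the case of equality, and this is what makes (1.4) sharp.

**Lemma 3.4** *In the situation of Lemma 3.2, suppose that $\operatorname{Inv}(\beta)=\mathcal I_p\times\mathcal J_q$ and $pq=\dim\mathcal L-1$. Then $\kappa<2p$ and $n-\kappa<2q$.*

**Proof:** Change basis so that $X=\operatorname{diag}(v)$ and $B=\operatorname{diag}(\beta)$. Since $\|\Pi(Y-U)\|\ge\|B\|>0$ for all $Y\in\mathcal M(v)$, the formula

$$\varphi(Y)=\frac{\Pi(Y-U)}{\|\Pi(Y-U)\|}$$

defines a smooth map from $\mathcal M(v)$ to the unit sphere of $\mathcal L$, which has dimension $pq$. We construct a cycle on which $\varphi$ has odd degree, and then show that this is impossible if $\kappa\ge2p$ or $n-\kappa\ge2q$.

*Step 1: the cycle.* Write $x_a=e_{\kappa-p+a}$ and $y_b=e_{\kappa+b}$. For $0\le a\le p$ and $0\le b\le q$ let

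$$F_{ab}=\operatorname{span}\{x_1,\dots,x_a,y_1,\dots,y_b\}.$$

By the hypothesis on $\operatorname{Inv}(\beta)$, the eigenvalues of $B$ are nondecreasing along the list $y_1,\dots,y_q,x_1,\dots,x_p$, and they increase strictly from $y_q$ to $x_1$.

Let $\mathcal V$ be the set of arrays $V=(V_{ab})$ of subspaces of $F_{pq}$ such that $\dim V_{ab}=a+b$,

$$V_{0b}=F_{0b},\qquad V_{aq}=F_{aq},\qquad\text{and}\qquad V_{a-1,b}\subset V_{ab}\subset V_{a,b+1}\quad(a\ge1,\ b<q).$$

Choose the free entries for $a=1,\dots,p$ in turn, and for each $a$ in the order $b=q-1,\dots,0$. Each is an arbitrary subspace strictly between two nested subspaces already chosen, whose dimensions differ by two. Thus $\mathcal V$ is a tower of $pq$ projective line bundles. It is a compact smooth manifold without boundary, of dimension $pq$.

Denote the members of the flag

$$V_{00}\subset V_{10}\subset\dots\subset V_{p0}\subset V_{p1}\subset\dots\subset V_{pq}$$

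by $E_0(V),\dots,E_{p+q}(V)$. Let $Y(V)\in\mathcal M(v)$ agree with $X$ on $F_{pq}^\perp$ and have eigenvalue $v_{\kappa-p+i}$ on $E_i(V)\cap E_{i-1}(V)^\perp$. The map $Y$ is smooth. The array $F=(F_{ab})$ belongs to $\mathcal V$, and $Y(F)=X$.

If $V_{p0}$ is the graph of a linear map $Z:F_{p0}\to F_{0q}$, the inclusions force

$$V_{a0}=V_{p0}\cap F_{aq}=\operatorname{span}\{x_i+Zx_i:i\le a\},\qquad V_{ab}=V_{a0}+F_{0b}. \tag{3.6}$$

Conversely, (3.6) defines an element of $\mathcal V$ for every $Z$. So $Z$ is a chart centred at $F$, and $V_{p0}=F_{p0}$ implies $V=F$.

Extend $Z$ by zero and put $K=Z-Z^T$. The flag with coordinate $\varepsilon Z$ agrees up to $O(\varepsilon^2)$ with the image of the flag of $F$ under $e^{\varepsilon K}$. The derivative of $Y$ at $F$ is therefore $Z\mapsto[K,X]$, which is an isomorphism onto $\mathcal N$.

*Step 2: the degree is odd.* Summation by parts gives

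$$\langle B,Y(V)-X\rangle=\sum_{i=1}^{p+q-1}(v_{\kappa-p+i}-v_{\kappa-p+i+1})\,\langle B,P_{E_i(V)}-P_{E_i(F)}\rangle .$$

Every term is nonpositive. For $i=a\le p$, use $V_{a0}\subset F_{aq}$ and apply (F1) to $B$ on $F_{aq}$. For $i=p+b$, use $V_{pb}\supset F_{0b}$ and apply (F1) to $B$ on $F_{pq}\cap F_{0b}^\perp$. The term $i=p$ has coefficient $v_\kappa-v_{\kappa+1}$, which is positive by (3.3). By the uniqueness in (F1), this term vanishes only if $V_{p0}=F_{p0}$. Hence

$$\langle B,Y(V)-X\rangle<0\qquad\text{for }V\ne F. \tag{3.7}$$

Suppose that $\varphi(Y(V))=B/\|B\|$. Then $\Pi(Y(V)-U)=\sigma B$ with $\sigma>0$, and $\sigma\ge1$ because $X$ is a global minimizer. Thus $\langle B,Y(V)-X\rangle=(\sigma-1)\|B\|^2\ge0$, and $V=F$ by (3.7).

By Lemma 3.2, the derivative of $\varphi$ at $X$ acts on $\mathcal N$ as the injective map $\Pi/\|B\|$. So $B/\|B\|$ is a regular value of $\varphi\circ Y$ with exactly one preimage, and $\varphi\circ Y$ has degree 1 modulo 2.

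*Step 3: moving the cycle.* Suppose that $n-\kappa\ge2q$ or $\kappa\ge2p$. In the first case let $\mathcal D=\{(j,j+q):j\in\mathcal J_q\}$, and otherwise let $\mathcal D=\{(i-p,i):i\in\mathcal I_p\}$. The pairs in $\mathcal D$ are disjoint, and none lies in $\operatorname{Inv}(\beta)$.

Let $R_\omega$ rotate each coordinate plane indexed by $\mathcal D$ through the angle $\omega$, and let $R=R_{\pi/2}$. Then $R^TBR=\operatorname{diag}(\beta')$, where $\beta'$ is obtained from $\beta$ by exchanging the two entries in each pair. The entries of $\beta'$ in positions $\mathcal I_p\cup\mathcal J_q$ form a subsequence of $\beta$ which avoids either $\mathcal J_q$ or $\mathcal I_p$, so they are nondecreasing. Applying (F2) on $F_{pq}$ gives, for every $V\in\mathcal V$,

$$\langle B,RY(V)R^T\rangle\ \ge\ \sum_i\beta_i'v_i\ =\ \langle B,X\rangle+\sum_{(i,j)\in\mathcal D}(\beta_j-\beta_i)(v_i-v_j)\ \ge\ \langle B,X\rangle .$$

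Consequently $\langle B,RY(V)R^T-U\rangle\ge\|B\|^2>0$. The map $V\mapsto\varphi(RY(V)R^T)$ omits $-B/\|B\|$, so its degree is 0. But $\varphi(R_\omega Y(V)R_\omega^T)$ is a smooth homotopy from $\varphi\circ Y$ to this map. This contradicts Step 2 and (F3). ∎

### 3.3 Attainment by a projection

**Theorem 3.5** *Let $n\ge3$, $1\le\kappa\le n-1$ and $U\in\Phi_{n,\kappa}$. If $m\le\tau(U)+1$, then for any $A_1,\dots,A_m\in\mathcal S_n$ there is $P\in\mathcal P_{n,\kappa}$ with*

$$\langle A_k,P\rangle=\langle A_k,U\rangle,\qquad k=1,\dots,m.$$

**Proof:** Suppose not. Then $U$ is not a projection, so $\tau(U)\le\nu$. Apply Lemma 3.3 with $w=(1,\dots,1,0,\dots,0)$, having $\kappa$ ones. Here $d_i=1-u_i$ for $i\le\kappa$ and $d_j=-u_j$ for $j>\kappa$. With $\beta$ and $T$ as in (3.5), put

$$\mathcal I=\{i\le\kappa:i\in T\},\qquad\mathcal J=\{j>\kappa:j\notin T\},\qquad p=|\mathcal I|,\qquad q=|\mathcal J|.$$

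Then

$$0<d(T)=\sum_{i\in\mathcal I}(1-u_i)+\sum_{j\in\mathcal J}u_j-s .$$

Each sum is at most $s$, so $p,q\ge1$. By the ordering of $u$, the right side is at most $\Delta_{p,q}(U)$, so $pq\ge\tau(U)$. Moreover $\mathcal I\times\mathcal J\subseteq\operatorname{Inv}(\beta)$ by (3.5). Lemma 3.2 now gives

$$\tau(U)\le pq\le|\operatorname{Inv}(\beta)|\le\dim\mathcal L-1\le m-1\le\tau(U). \tag{3.8}$$

Equality holds throughout, so $\operatorname{Inv}(\beta)=\mathcal I\times\mathcal J$.

If $i\in\mathcal I$ and $i<l\le\kappa$, then $l\in T$, since otherwise $(i,l)$ would be a further inversion. Hence $\mathcal I=\mathcal I_p$. In the same way $\mathcal J=\mathcal J_q$.

Lemma 3.4 applies. Together with $pq\le\nu$ it yields

$$pq\le\kappa<2p,\qquad pq\le n-\kappa<2q.$$

Thus $p=q=1$ and $\kappa=n-\kappa=1$, contrary to $n\ge3$. ∎

**Remark:** Only Fan's formula was used. The case $m=1$ therefore contains the second equality in (1.1), and the case $m=2$ is the classical convexity theorem.

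**Remark:** By Lemma 3.1(a), the single convex inequality $f_\kappa(U)\le\kappa-m+2$ implies $m\le\tau(U)+1$.

**Remark:** The assumption $n\ge3$ is needed. For $n=2$ and $U=I/2$ the depth is 1, and no projection of rank one has $P_{11}=1/2$ and $P_{12}=0$.

### 3.4 Sharpness

**Theorem 3.6** *Let $U\in\Phi_{n,\kappa}\setminus\mathcal P_{n,\kappa}$. Let $P_U$ be the projection onto a span of $\kappa$ leading eigenvectors of $U$, and put $U_\varepsilon=(1-\varepsilon)P_U+\varepsilon U$. Then $\tau(U_\varepsilon)=\tau(U)$ for $0<\varepsilon\le1$. There are $m=\tau(U)+2$ matrices $A_k$ such that $\mathcal A(U_\varepsilon)\notin\mathcal A(\mathcal P_{n,\kappa})$ for all sufficiently small $\varepsilon>0$.*

**Proof:** We may take $U=\operatorname{diag}(u)$ and $P_U=\operatorname{diag}(I_\kappa,0)$. The first assertion follows from $\Delta_{p,q}(U_\varepsilon)=\varepsilon\Delta_{p,q}(U)$.

Choose $p,q$ with $pq=\tau(U)$ and $\Delta=\Delta_{p,q}(U)>0$. Write $P\in\mathcal P_{n,\kappa}$ as

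$$P=\begin{bmatrix}I-G&Z\\Z^T&H\end{bmatrix},$$

where $G$ has order $\kappa$ and the blocks keep the indices of $P$. Then $G,H\ge0$ and $\operatorname{tr}G=\operatorname{tr}H$. The equation $P^2=P$ gives $ZZ^T=G-G^2$ and $Z^TZ=H-H^2$.

Impose the following $pq+2$ linear conditions, all of which hold with $U_\varepsilon$ in place of $P$:

$$Z_{ij}=0\ \ (i\in\mathcal I_p,\ j\in\mathcal J_q),\qquad\operatorname{tr}H=\varepsilon s,\qquad\sum_{i\in\mathcal I_p}G_{ii}+\sum_{j\in\mathcal J_q}H_{jj}=\varepsilon(s+\Delta).$$

If $P$ satisfies them, then $G\le\varepsilon sI$ and $H\le\varepsilon sI$. Hence $ZZ^T\ge(1-\varepsilon s)G$ and $Z^TZ\ge(1-\varepsilon s)H$. The rows $\mathcal I_p$ and the columns $\mathcal J_q$ of $Z$ meet only in zero entries, so

$$(1-\varepsilon s)\,\varepsilon(s+\Delta)\le\sum_{i\in\mathcal I_p}(ZZ^T)_{ii}+\sum_{j\in\mathcal J_q}(Z^TZ)_{jj}\le\|Z\|^2\le\operatorname{tr}H=\varepsilon s .$$

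This is false when $0<\varepsilon s<\Delta/(s+\Delta)$. ∎

**Remark:** For $n\ge3$ and $U$ not a projection, let $m^*(U)$ be the least $m$ for which (1.2) can be unsolvable. Then

$$\tau(U)+2\le m^*(U)\le n.$$

The upper bound comes from the equations $Pz=Uz$, where $z$ is an eigenvector of $U$ with eigenvalue in $(0,1)$. Theorems 3.5 and 3.6 give $m^*(U_\varepsilon)=\tau(U_\varepsilon)+2$ for small $\varepsilon$.

**Remark:** Far from the projections the lower bound can be strict. Let $n=2\kappa$ and let $2^a$ be the largest power of two dividing $\kappa$. The index computation of Baralić et al. (2018) implies that (1.2) is solvable at $U=I/2$ for $m\le2^{a+1}-1$. This exceeds the value $\kappa+1$ of Theorem 3.5 when $\kappa\ge4$ is a power of two. It is smaller when $\kappa$ is not a power of two, and it equals 1 when $\kappa$ is odd.

### 3.5 The joint numerical range

Recall that $W_\kappa=\mathcal A(\mathcal P_{n,\kappa})$ and $\bar y=\mathcal A(cI)$. By (1.1), $\operatorname{conv}W_\kappa=\mathcal A(\Phi_{n,\kappa})$.

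**Corollary 3.7** *Let $n\ge3$. The set $W_\kappa$ is star-shaped about $\bar y$ for all $A_1,\dots,A_m\in\mathcal S_n$ if and only if $m\le\nu+1$.*

**Proof:** For $U=cI$, any $P\in\mathcal P_{n,\kappa}$ can serve as $P_U$. By Lemma 3.1(c) and Theorem 3.6, the matrix $(1-\varepsilon)P+\varepsilon cI$ has depth $\nu$ for $0<\varepsilon\le1$. Theorem 3.5 gives sufficiency. Theorem 3.6 gives a counterexample with $\nu+2$ matrices, to which zero matrices may be appended. ∎

**Remark:** Let $m\ge3$ and $n=n_1+\dots+n_l$ with every $n_i\ge m-1$. Repeated use of Corollary 3.7 splits $\mathbf R^n$ into orthogonal subspaces $V_i$ of dimensions $n_i$ such that $\langle A_k,P_{V_i}\rangle=(n_i/n)\operatorname{tr}A_k$ for all $i$ and $k$.

**Theorem 3.8** *Let $n\ge3$, $2\le m\le\nu+1$ and $0\le\theta\le1$. If*

$$(1-\theta)\sqrt{m-2}\le\theta(\nu+1-m), \tag{3.9}$$

*then for all $A_1,\dots,A_m\in\mathcal S_n$,*

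$$(1-\theta)\operatorname{conv}W_\kappa+\theta\bar y\subseteq W_\kappa. \tag{3.10}$$

*In particular (1.5) holds for $m\le\nu/2+1$. If $m\ge3$, there are $m$ matrices for which (3.10) fails for every $\theta\le\sqrt m/(16\nu)$.*

**Proof:** Let $U=(1-\theta)U_0+\theta cI$ with $U_0\in\Phi_{n,\kappa}$. For $pq\le m-2$, Lemma 3.1 and (3.9) give

$$\Delta_{p,q}(U)=(1-\theta)\Delta_{p,q}(U_0)+\theta\Delta_{p,q}(cI)\le\tfrac12(1-\theta)\sqrt{m-2}-\tfrac12\theta(\nu+1-m)\le0.$$

Thus $\tau(U)\ge m-1$, and Theorem 3.5 proves (3.10).

For the last assertion, let $p\ge1$ be the largest integer with $p(2p+1)\le m$. Then $p\le\nu$ and $m<(p+1)(2p+3)\le10p^2$. Partition matrices into blocks of orders $\kappa-p$, $2p$ and $n-\kappa-p$. Take $U_0=\operatorname{diag}(I,\frac12I,0)$, and form $U$ as above.

For the $A_k$ take $\operatorname{diag}(I,0,-I)$, a basis of the traceless matrices supported on the middle diagonal block, and $m-p(2p+1)$ zero matrices. Suppose that $P\in\mathcal P_{n,\kappa}$, with blocks $P_{ab}$, satisfies $\mathcal A(P)=\mathcal A(U)$. Then $P_{22}=\alpha I$ for some $\alpha$, and

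$$\eta:=\operatorname{tr}(I-P_{11})+\operatorname{tr}P_{33}=\theta\big((\kappa-p)(1-c)+(n-\kappa-p)c\big)\le2\theta\nu .$$

From $\operatorname{tr}P=\kappa$ we get $|2p\alpha-p|\le\eta$. From $P^2=P$ we get

$$2p\,\alpha(1-\alpha)=\|P_{12}\|^2+\|P_{23}\|^2\le\operatorname{tr}(P_{11}-P_{11}^2)+\operatorname{tr}(P_{33}-P_{33}^2)\le\eta .$$

The left side equals $p/2-2p(\alpha-\frac12)^2$, which is at least $p/2-\eta^2/(2p)$. It follows that $\eta\ge(\sqrt2-1)p>2p/5$. Hence $\theta>p/(5\nu)>\sqrt m/(16\nu)$. ∎

### 3.6 Side constraints and necessary conditions

The next result is a form of (1.1) with $m-1$ side constraints, each satisfied exactly.

**Corollary 3.9** *Let $n\ge3$. Consider maximizing $\langle A_1,X\rangle$ subject to $\langle A_k,X\rangle=b_k$ for $k=2,\dots,m$. Denote the optimal values over $\Phi_{n,\kappa}$ and $\mathcal P_{n,\kappa}$ by $z_\Phi$ and $z_{\mathcal P}$.*

*(a) If some maximizer over $\Phi_{n,\kappa}$ has depth at least $m-1$, then $z_{\mathcal P}=z_\Phi$.*

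*(b) Suppose that all $A_k$ are traceless, all $b_k=0$, $2\le m\le\nu+1$, and $\theta\in[0,1]$ satisfies (3.9). Then both problems are feasible, and $(1-\theta)z_\Phi\le z_{\mathcal P}\le z_\Phi$.*

**Proof:** For (a), apply Theorem 3.5 to the maximizer. In (b), $cI$ is feasible and $\bar y=0$. Since $(z_\Phi,0,\dots,0)\in\operatorname{conv}W_\kappa$, Theorem 3.8 shows that $((1-\theta)z_\Phi,0,\dots,0)\in W_\kappa$. ∎

Now let $A(x)\in\mathcal S_n$ be a continuously differentiable function of $x\in\mathbf R^m$, and let $A_k$ be its partial derivatives at a given point. Suppose that $r$ eigenvalues of $A(x)$ exceed the $\kappa$th, and that the $\kappa$th has multiplicity $t$, where $\kappa<r+t$. Let the columns of $P_1$ and $Q_1$ be orthonormal eigenvectors for these two groups.

By Overton and Womersley (1993, Theorem 3.9), the generalized gradient of $f_\kappa(A(x))$ consists of the vectors

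$$g=\mathcal A(P_1P_1^T+Q_1\tilde UQ_1^T),\qquad\tilde U\in\Phi_{t,\kappa-r}. \tag{3.11}$$

**Corollary 3.10** *Let $t\ge3$, and let $g$ be given by (3.11) with $m\le\tau(\tilde U)+1$. Then $g_k=\operatorname{tr}(Z^TA_kZ)$ for $k=1,\dots,m$, where the columns of $Z$ are a single orthonormal set of eigenvectors for the $\kappa$ largest eigenvalues of $A(x)$.*

**Proof:** Apply Theorem 3.5 to $\tilde U$ and the matrices $Q_1^TA_kQ_1$. Write the resulting projection as $\tilde Z\tilde Z^T$ with $\tilde Z^T\tilde Z=I$, and take $Z=[\,P_1\ \ Q_1\tilde Z\,]$. ∎

For $g=0$ this says that, under the stated hypotheses, one invariant subspace certifies stationarity.

## 4 Weighted sums of eigenvalues

For $w\in\mathbf R^n_\downarrow$, the maximum of $\langle A,X\rangle$ over $\mathcal M(w)$ is the weighted sum $\sum_iw_i\lambda_i$ of the ordered eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $A$. The convex hull of $\mathcal M(w)$ consists of the matrices whose spectrum $u$ is majorized by $w$, and it takes the place of $\Phi_{n,\kappa}$.

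### 4.1 Attainment by a matrix with given spectrum

For $T\subseteq\{1,\dots,n\}$, let $\ell(T)$ be the number of pairs $i<j$ with $i\in T$ and $j\notin T$. For $d\in\mathbf R^n$ with entries summing to zero, define

$$\tau(d)=\min\{\ell(T):d(T)>0\}. \tag{4.1}$$

The sets with $\ell(T)=0$ are the final segments of $\{1,\dots,n\}$. Thus $\tau(w-u)\ge1$ says exactly that $w$ majorizes $u$, and $\tau(w-u)\ge m$ is a stronger system of linear inequalities.

If $\mathcal M(w)=\mathcal P_{n,\kappa}$, then $\tau(w-u)=\tau(U)$. One inequality appears in the proof of Theorem 3.5, and the other follows by taking $T=\mathcal I_p\cup\{\kappa+q+1,\dots,n\}$.

**Theorem 4.1** *Let $u,w\in\mathbf R^n_\downarrow$ have equal sums. If $m\le\tau(w-u)$, then $\mathcal A(\mathcal M(u))\subseteq\mathcal A(\mathcal M(w))$ for all $A_1,\dots,A_m\in\mathcal S_n$.*

**Proof:** Otherwise Lemma 3.3 gives $\beta$ and $T$ satisfying (3.5). Every pair counted by $\ell(T)$ lies in $\operatorname{Inv}(\beta)$. Lemma 3.2 then gives $\tau(w-u)\le\ell(T)\le m-1$. ∎

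**Corollary 4.2** *Let $\bar w$ be the mean of the entries of $w\in\mathbf R^n_\downarrow$, and suppose that $w_\kappa\ge\bar w\ge w_{\kappa+1}$. If $m\le\min\{\kappa,n-\kappa\}$, then $\mathcal A(\mathcal M(w))$ is star-shaped about $\mathcal A(\bar wI)$.*

**Proof:** Put $d_i=w_i-\bar w$. A matrix on a segment from $\mathcal M(w)$ to $\bar wI$ has spectrum $w-\theta d$ with $0\le\theta\le1$. By Theorem 4.1 it suffices to show that $\tau(d)\ge\nu$.

Let $d(T)>0$, and let $s=d_1+\dots+d_\kappa$, which is then positive. The least index in $T$ has the form $\kappa-p+1$, and the greatest index outside $T$ has the form $\kappa+q$, with $p,q\ge1$. Since $d$ is nonincreasing,

$$0<d(T)\le\sum_{i\in\mathcal I_p}d_i+\sum_{j>\kappa+q}d_j\le s\Big(\frac p\kappa+\frac q{n-\kappa}-1\Big).$$

Hence $p+q\ge\nu+1$. These two indices form a pair counted by $\ell(T)$, and each index between them forms a further such pair with one of them. So $\ell(T)\ge p+q-1\ge\nu$. ∎

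### 4.2 Sharpness

**Theorem 4.3** *Let $w_1>\dots>w_n$, let $d\ne0$ have entries summing to zero, and put $u=w-\varepsilon d$. For every sufficiently small $\varepsilon>0$, the inclusion in Theorem 4.1 fails for some choice of $\tau(d)+2$ matrices. If $d=e_1-e_n$, it fails for some choice of $\tau(d)+1=n$ matrices.*

**Proof:** Let $U=\operatorname{diag}(u)$, and let $T$ attain the minimum in (4.1). Impose on $E=X-U$ the $\tau(d)+2$ conditions

$$E_{ij}=0\ \ (i<j,\ i\in T,\ j\notin T),\qquad\sum_{i\in T}E_{ii}=0,\qquad\langle U,E\rangle=0 .$$

Suppose that $X\in\mathcal M(w)$ satisfies them. The last condition gives $\|E\|^2=\|X\|^2-\|U\|^2=O(\varepsilon)$. The gaps between the $u_i$ are bounded away from zero as $\varepsilon\to0$. The expansion of simple eigenvalues (Kato (1982)) therefore gives, uniformly,

$$\varepsilon d_i=w_i-u_i=E_{ii}+\sum_{j\ne i}\frac{E_{ij}^2}{u_i-u_j}+O(\varepsilon^{3/2}).$$

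Sum over $i\in T$. The terms with $j\in T$ cancel. Those with $j\notin T$ vanish if $j>i$ and are nonpositive if $j<i$. Hence $\varepsilon\,d(T)\le O(\varepsilon^{3/2})$, which is false for small $\varepsilon$.

If $d=e_1-e_n$, then $d(T)>0$ means that $1\in T$ and $n\notin T$. The count used in Corollary 4.2 gives $\ell(T)\ge n-1$, with equality for $T=\{1\}$. The $n$ equations $Xe_1=u_1e_1$ hold at $U$. They have no solution in $\mathcal M(w)$ when $w_2<u_1<w_1$. ∎

**Remark:** The additional function allowed in Theorem 3.5 therefore cannot be allowed for every spectrum. For $u$ close to a simple spectrum $w$ along a fixed direction, Theorems 4.1 and 4.3 determine the threshold to within one.

## A Appendix

The same arguments apply to complex Hermitian matrices, with each inversion counted twice. In this Appendix $\Phi_{n,\kappa}$ and $\mathcal P_{n,\kappa}$ denote the Hermitian analogues, and $\tau(U)$ is still given by (1.3).

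**Theorem A.1** *Let $n\ge3$ and $U\in\Phi_{n,\kappa}$. If $m\le2\tau(U)+1$, then (1.2) is solvable for any Hermitian $A_1,\dots,A_m$. If $U$ is not a projection, there are $2\tau(U)+2$ Hermitian matrices for which (1.2) is unsolvable at the matrices $U_\varepsilon$ of Theorem 3.6, for all sufficiently small $\varepsilon>0$.*

**Proof:** Use unitary $Q$, skew-Hermitian $K$ and conjugate transposes. Inequality (3.4) holds with $|K_{ij}|^2$ in place of $K_{ij}^2$. In the basis $Q$, take $\mathcal N$ to be the Hermitian matrices supported on the pairs in $\operatorname{Inv}(\beta)$ and their transposes. Its real dimension is $2|\operatorname{Inv}(\beta)|$. Lemma 3.3 is unchanged, and (3.8) becomes

$$2\tau(U)\le2pq\le2|\operatorname{Inv}(\beta)|\le\dim_{\mathbf R}\mathcal L-1\le m-1\le2\tau(U).$$

In Lemma 3.4 take complex subspaces $V_{ab}$. Then $\mathcal V$ and the unit sphere of $\mathcal L$ both have real dimension $2pq$. The three steps of that proof, and the end of the proof of Theorem 3.5, apply as written.

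In the proof of Theorem 3.6, the equations $Z_{ij}=0$ now amount to $2pq$ real conditions, and the estimates are the same. ∎

Since $\tau(U)\ge1$, Theorem A.1 includes the convexity of the joint $\kappa$-numerical range of three Hermitian matrices of order $n\ge3$ (Au-Yeung and Tsing (1983)).
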